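\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title[Conditional bias reduction in bounded trials]{Conditional bias reduction cannot remove the bias:\\
bounded sequential trials with normal data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{conditional MLE, penalized MLE, group sequential trial, unbiasedness, entire function}

\begin{document}

\begin{abstract}
For normal data with known covariance, in any dimension and under any stopping rule with a maximal sample size, we show that at almost every mean the conditional MLE is biased or has infinite mean absolute error, unless the law of the sample size does not depend on the mean. For a class of smooth randomized two-stage rules, an unbounded random overrun with finite moments makes it exactly unbiased.
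\end{abstract}

\maketitle

\section{Introduction}

Much of the work on estimation after a sequential trial uses some version of the model below, see for instance \cite{BIM18a, BM17, EF90, FDL00, LH99, MKA14, W86}.

Consider independent observations $X_1, X_2, \ldots$ in $\R^d$ with law $N(\mu,\Sigma)$, where $\Sigma$ is known and nonsingular. After a linear change of coordinates we may take $\Sigma = I$. Put $K_m = \sum_{k=1}^m X_k$ and $\overline{X}_m = K_m/m$. The sample size $N$ takes its values in a set $S$ of positive integers and obeys a stopping rule
\begin{equation*}
\PP[N = m \mid X_1, X_2, \ldots] = \pi_m(X_1,\ldots,X_m), \qquad m \in S,
\end{equation*}
where the $\pi_m$ are Borel maps into $[0,1]$ that do not involve $\mu$. The stopping probability $p_m(\theta) = \PP_\theta[N = m]$ is either positive for all $\theta$ or zero for all $\theta$, and we keep in $S$ only the values of the first kind. We call the trial {\em bounded} if $S$ is finite.

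This covers every group sequential trial with finitely many looks, whatever the shape of its stopping regions. The basic case is the two-stage trial, in which $d = 1$, the sample size $N = N_n$ equals $n$ or $2n$, and
\begin{equation}
\pi_n(X_1,\ldots,X_n) = \psi\left(K_n/n^\gamma\right)\label{eq:TwoStage}
\end{equation}
for a Borel map $\psi : \R \to [0,1]$ and a constant $\gamma \geq 0$.

We are concerned with three estimators of $\mu$.

(a) The {\em marginal MLE} $\widehat{\mu}_N = \overline{X}_N$ ignores the stopping rule. It is biased in general (\cite{EF90}, \cite{W86}), although the bias often disappears quickly in large samples (\cite{BIM18a}).

(b) The {\em conditional MLE} $\widehat{\mu}_{c,N}$, or {\em conditional bias reduction estimate} (\cite{FDL00}, \cite{LTYY04}), maximizes the likelihood of the data given $N$.

(c) The {\em penalized MLE} $\widehat{\mu}_{\lambda,N}$, with $0 \leq \lambda \leq 1$, is a compromise between the two (cf.\ \cite{MSM22}). If $N = m$, it is the maximizer of
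\begin{equation}
\theta \mapsto \theta \cdot K_m - \frac{m}{2}|\theta|^2 - \lambda \log p_m(\theta).\label{eq:Likelihood}
\end{equation}
The value $\lambda = 0$ gives (a) and the value $\lambda = 1$ gives (b).

We say that an estimator $\delta$ is {\em unbiased at} $\mu$ if $\E_\mu[|\delta|] < \infty$ and $\E_\mu[\delta] = \mu$. These expectations run over the whole trial and are not conditional on $N$.

Berckmoes, Ivanova and Molenberghs (\cite{BIM18b}) found that, under rule (\ref{eq:TwoStage}) with $\psi = 1_{[0,\infty[}$, the conditional MLE has infinite mean absolute error at $\mu = 0$. In other situations it behaves far better. Broberg and Miller (\cite{BM17}) approximate its conditional bias in two-stage trials that go on to the second stage, and in their simulations this bias is close to zero. One may therefore ask for the opposite of the example in \cite{BIM18b}: is there a data dependent stopping rule under which conditional bias reduction removes the bias completely? We know of no earlier treatment of this question. It is not enough to examine each stage separately, because $(N,K_N)$ is in general incomplete (\cite{LH99}, \cite{MKA14}), so that the biases of different stages can cancel. For the marginal MLE they sometimes do, see Section \ref{sec:Bias}.

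Our main result is that the answer is negative for all bounded trials.

\begin{thm}\label{thm:Main}
Let the trial be bounded and let $0 < \lambda \leq 1$. If all $p_m$ are constant, then $\widehat{\mu}_{\lambda,N}$ equals $\overline{X}_N$ and is unbiased at every $\mu$. Otherwise, the set of $\mu$ at which $\widehat{\mu}_{\lambda,N}$ is unbiased has Lebesgue measure zero, and is at most countable if $d = 1$.
\end{thm}

For rule (\ref{eq:TwoStage}), the first case occurs only if $\psi$ is constant almost everywhere. If $\lambda < 1$, or if the $p_m$ are bounded away from $0$, then the mean absolute error is always finite, and the second case amounts to a nonzero bias at almost every $\mu$. The theorem makes no claim about the size of that bias.

The infinite error in \cite{BIM18b} comes from the early stop. This suggests keeping the conditional MLE for trials that run to the end and using some other estimate for the rest. Usually no choice of that other estimate gives unbiasedness.

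\begin{thm}\label{thm:Repair}
Let the trial be bounded, let $0 < \lambda \leq 1$, and let $m = \max S$. Suppose that $\log p_m$ is not a polynomial of degree at most $2$. Then an estimator that coincides with $\widehat{\mu}_{\lambda,N}$ on $\{N = m\}$ can be unbiased only on a set of Lebesgue measure zero.
\end{thm}

This applies to the example of \cite{BIM18b}, where $p_{2n}(\theta) = \Phi(-\sqrt{n}\theta)$ with $\Phi$ the standard normal distribution function.

Finally, boundedness cannot be replaced by finiteness of all moments of $N$. Write $\phi_v$ for the density of $N(0,vI)$.

\begin{thm}\label{thm:Overrun}
Let $0 < \epsilon \leq 1/2$, $\tau > 0$, and let $\rho : \R \to [\epsilon,1-\epsilon]$ be a Borel map. Consider rule (\ref{eq:TwoStage}) with $\gamma = 1/2$ and $\psi = \rho * \phi_{\tau^2}$. For each $n$, the trial can be prolonged to a sample size $\widetilde{N}_n \geq N_n$, drawn at the interim analysis, whose conditional MLE $\widetilde{\mu} = \widehat{\mu}_{c,\widetilde{N}_n}$ satisfies, for every $\mu$,
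$$\E_\mu[\widetilde{\mu} \mid \widetilde{N}_n] = \mu \quad \text{and} \quad \E_\mu[(\widetilde{\mu} - \mu)^2] \leq \frac{1 + 2/\tau^2}{n}.$$
Moreover, $\E_\mu[(\widetilde{N}_n - N_n)^r] \leq C (1 + \sqrt{n}|\mu|)^r$ for every $r \geq 1$, where $C$ depends only on $r$, $\epsilon$ and $\tau$.
\end{thm}

An example is $\psi(x) = \epsilon + (1 - 2\epsilon)\Phi(x/\tau)$, a smoothed version of the rule in \cite{BIM18b}.

The proof of Theorem \ref{thm:Main} starts from an observation that underlies the incompleteness results of \cite{LH99} and \cite{MKA14}: at the last stage, an unbiased estimator is determined by normal convolutions of its values at the earlier stages. For the conditional MLE, we deduce that the likelihood equation has no nonreal roots. A winding number argument then shows that the stopping probability has no complex zeros, and we proceed backwards through the stages.

\section{Stopping probabilities}\label{sec:Prelim}

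We fix $0 < \lambda \leq 1$. For $z, w \in \CC^d$ we write $z \cdot w = \sum_j z_j w_j$, without conjugation. The formula for the normal likelihood ratio gives
\begin{equation}
p_m(z)\, e^{m z \cdot z/2} = \E_0\left[e^{z \cdot K_m} 1_{\{N = m\}}\right]\label{eq:Laplace}
\end{equation}
for $z \in \R^d$. This identity extends $p_m$ to an entire function on $\CC^d$, with
\begin{equation}
|p_m(\xi + i\eta)| \leq e^{m|\eta|^2/2}, \qquad \xi, \eta \in \R^d.\label{eq:Growth}
\end{equation}
Differentiating the logarithm of (\ref{eq:Laplace}), we obtain
\begin{equation}
\E_\theta[\overline{X}_m \mid N = m] = \theta + \frac{\nabla \log p_m(\theta)}{m}, \qquad \mathrm{Cov}_\theta[\overline{X}_m \mid N = m] = \frac{I}{m} + \frac{\nabla^2 \log p_m(\theta)}{m^2}.\label{eq:Moments}
\end{equation}

We first describe the estimator. Put
$$L_m(z) = p_m(z)\, e^{m z \cdot z/(2\lambda)}, \qquad M_m(z) = \frac{\lambda}{m} \frac{\nabla L_m(z)}{L_m(z)} = z + \frac{\lambda}{m}\frac{\nabla p_m(z)}{p_m(z)}.$$
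By (\ref{eq:Laplace}), $L_m$ is the Laplace transform of a finite absolutely continuous measure $\nu_m$, namely $\PP_0[K_m \in \cdot\,, N = m]$ convolved with $N(0,m(1/\lambda - 1)I)$. Expression (\ref{eq:Likelihood}) equals $\theta \cdot K_m - \lambda \log L_m(\theta)$. It is strictly concave, and its likelihood equation is $M_m(\theta) = \overline{X}_m$.

If a finite measure is not concentrated on a hyperplane and its Laplace transform $L$ is finite on $\R^d$, then $\nabla \log L$ maps $\R^d$ bijectively onto the interior of the convex hull of the support (\cite{B86}, Theorem 3.6). The inverse is real analytic, because $\nabla^2 \log L$ is positive definite. So the restriction of $M_m$ to $\R^d$ has a real analytic inverse $G_m$, which is defined on all of $\R^d$ if $\nu_m$ has full support. Since the boundary of a convex set is a null set, we have
$$\widehat{\mu}_{\lambda,N} = G_m(\overline{X}_m) \quad \text{almost surely on } \{N = m\}.$$
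If $\lambda < 1$, the Jacobian matrix of $M_m$ is at least $(1-\lambda)I$, so $G_m$ is Lipschitz. If $p_m$ is bounded away from $0$, then $G_m(x) - x$ is bounded, because $\nabla p_m(\theta) = \E_\theta[(K_m - m\theta)1_{\{N = m\}}]$ is bounded. This proves the remark on finite mean absolute error that follows Theorem \ref{thm:Main}.

Next, we write expectations as convolutions. Put $T_v f = f * \phi_v$. We will use two standard facts.
\begin{itemize}
\item[(T1)] If $T_v|f|(\theta) < \infty$ for some $\theta$ and $0 < w < v$, then $T_w f$ extends to an entire function, and $T_{v-w}T_w f(\theta) = T_v f(\theta)$ with absolute convergence.
\item[(T2)] If $T_v|f| < \infty$ and $T_v f = 0$ on a nonempty open set, then $f = 0$ almost everywhere.
\end{itemize}
Fact (T1) follows from Fubini's theorem and the boundedness of $\phi_w(z - x)/\phi_v(\theta - x)$ for $x \in \R^d$ and $z$ in a compact subset of $\CC^d$. Fact (T2) is the uniqueness theorem for Laplace transforms.

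Let the trial be bounded, and let $\delta$ be an estimator, equal to $\delta_m(X_1,\ldots,X_m)$ on $\{N = m\}$, that is integrable for some parameter value. By sufficiency, the functions
$$g_m(x) = \E[\pi_m \mid \overline{X}_m = x] \quad \text{and} \quad f_m(x) = \E[\delta_m \pi_m \mid \overline{X}_m = x]$$
do not depend on the parameter. We have
\begin{equation}
p_m = T_{1/m} g_m \quad \text{and} \quad \E_\theta[\delta] = \sum_{m \in S} T_{1/m} f_m(\theta),\label{eq:Convolution}
\end{equation}
the latter with absolute convergence whenever $\E_\theta[|\delta|] < \infty$. If $\delta = \widehat{\mu}_{\lambda,N}$ on $\{N = m\}$, then $f_m = g_m G_m$ almost everywhere, where the product is read as $0$ if $g_m = 0$.

Each term $\E_\theta[|\delta| 1_{\{N = m\}}]$ is $e^{-m|\theta|^2/2}$ times the Laplace transform of a positive measure. Hence the set of $\theta$ with $\E_\theta[|\delta|] < \infty$ is convex, and the bias is real analytic in its interior. The zeros of a nonzero real analytic function on a connected open set form a null set, which is at most countable if $d = 1$. This gives a third fact.
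\begin{itemize}
\item[(T3)] If $\delta$ is unbiased on a set of positive measure, or on an uncountable set when $d = 1$, then it is unbiased on a nonempty open set.
\end{itemize}

\section{Complex roots of the likelihood equation}

The following lemma says that a complex zero of a Laplace transform forces the likelihood equation to have a nonreal root for some real value of the data.

\begin{lem}\label{lem:Root}
Let $\nu$ be a nonzero finite absolutely continuous measure on $\R^d$ such that $L(z) = \int e^{z \cdot x} \nu(dx)$ is finite for all $z \in \R^d$. If $L$ has a zero in $\CC^d$, then there is a point $z \in \CC^d \setminus \R^d$ with $L(z) \neq 0$ and $\nabla L(z)/L(z) \in \R^d$.
\end{lem}

\begin{proof}
Write $z = \xi + i\eta$ and consider the smooth function
$$H(\xi,\eta) = |L(\xi + i\eta)|^2/L(\xi)^2.$$
For fixed $\xi$, this is the squared modulus of the characteristic function of the absolutely continuous law $e^{\xi \cdot x}\nu(dx)/L(\xi)$. So $H \leq 1$, with equality exactly when $\eta = 0$. The density of this law depends continuously on $\xi$ in $L^1$. By the Riemann--Lebesgue lemma, $H$ therefore tends to $0$ as $|\eta| \to \infty$, uniformly for $\xi$ in compact sets. Where $L \neq 0$, we have
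$$\nabla_\eta H = -2 H \,\mathrm{Im}\left(\nabla L/L\right).$$
Suppose that the conclusion fails. Then
\begin{equation}
\nabla_\eta H \neq 0 \quad \text{wherever } 0 < H < 1.\label{eq:NoCritical}
\end{equation}

Let $L(z_0) = 0$. The entire function $t \mapsto L(tz_0)$ vanishes at $t = 1$ but not at $t = 0$. By the argument principle, a small circle around $t = 1$ yields a loop $\Gamma$ in $\{L \neq 0\}$ along which $L$ has positive winding number around $0$. Let $B$ be the set of real parts of the points of $\Gamma$, and put
$$D = \left\{\xi + i\eta : \xi \in B,\ H(\xi,\eta) \geq \min\nolimits_\Gamma H\right\}.$$
This set is compact, contains $\Gamma$, and contains no zero of $L$. Since $L$ is real and positive where $H = 1$, compactness gives an $a < 1$ such that $\mathrm{Re}\, L > 0$ on $D \cap \{H > a\}$. By (\ref{eq:NoCritical}), there is a $b > 0$ such that $|\nabla_\eta H| \geq b$ on $D \cap \{H \leq a\}$.

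Now move the points of $\Gamma$ along the flow
$$\dot{\xi} = 0, \qquad \dot{\eta} = \nabla_\eta H(\xi,\eta).$$
Along a trajectory, $H$ increases at rate $|\nabla_\eta H|^2$. So the trajectories stay in $D$ and exist for all positive times. At time $1/b^2$ they all lie in $\{H > a\}$, since otherwise $H$ would have increased by at least $1$ along one of them. Thus $\Gamma$ is homotopic, within $\{L \neq 0\}$, to a loop on which $\mathrm{Re}\, L > 0$. Along that loop $L$ has winding number $0$, which is a contradiction.
\end{proof}

We call a function {\em Gaussian} if it has the form $e^Q$, with $Q$ a real polynomial of degree at most $2$. Positive constants are included. The last step of the next proof is the one familiar from Cram\'er's decomposition theorem (\cite{C36}).

\begin{lem}\label{lem:Gaussian}
Let $m \in S$. If $g_m$ and $g_m G_m$ agree almost everywhere on $\R^d$ with entire maps $g : \CC^d \to \CC$ and $F : \CC^d \to \CC^d$, then $p_m$ is Gaussian.
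\end{lem}

\begin{proof}
As $p_m > 0$, the function $g$ is not identically zero, and so $g_m > 0$ almost everywhere. Hence $\nu_m$ has full support, $M_m$ maps $\R^d$ onto $\R^d$, and $G_m$ is real analytic on $\R^d$. By continuity, $F = g G_m$ on $\R^d$. It follows that
\begin{equation}
F(M_m(z)) = g(M_m(z))\, z\label{eq:Continuation}
\end{equation}
for $z \in \R^d$. Both sides are holomorphic on $U = \{z \in \CC^d : L_m(z) \neq 0\}$. This set is connected, being the complement of the zero set of a nonzero entire function. So (\ref{eq:Continuation}) holds on $U$. Also, $g \circ M_m$ is not identically zero, and is therefore nonzero on a dense subset of $U$.

Suppose that $L_m$ has a zero. Lemma \ref{lem:Root} provides a point $z_1 \in U \setminus \R^d$ for which $y = M_m(z_1)$ is real. The map $G_m$ extends holomorphically to a complex ball around $y$, and $F = g G_m$ on this ball. By (\ref{eq:Continuation}),
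$$g(M_m(z)) \left[G_m(M_m(z)) - z\right] = 0$$
for all $z$ near $z_1$. The first factor is nonzero on a dense set, so the second vanishes identically near $z_1$. Thus $z_1 = G_m(y)$ is real, which is a contradiction.

So $L_m$ has no zeros, and neither has $p_m$. We may write $p_m = e^Q$, with $Q$ entire and real on $\R^d$. By (\ref{eq:Growth}), $\mathrm{Re}\, Q(z) \leq m|z|^2/2$. The Borel--Carath\'eodory inequality, applied on each complex line through $0$, shows that $Q$ is a polynomial of degree at most $2$.
\end{proof}

\section{Bias in bounded trials}\label{sec:Bias}

Throughout this section $S$ is finite. We begin with the last stage.

\begin{proof}[Proof of Theorem \ref{thm:Repair}]
Let $m = \max S$ and let $\delta$ be unbiased on a set of positive measure. By (T3), it is unbiased on a nonempty open set. Apply (\ref{eq:Convolution}), (T1) and (T2) to the identities $\sum_k p_k(\theta) = 1$ and $\E_\theta[\delta] = \theta$. This gives, for almost every $x$,
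\begin{equation}
g_m(x) = 1 - \sum_{k < m} T_{1/k - 1/m}\, g_k(x), \qquad f_m(x) = x - \sum_{k < m} T_{1/k - 1/m}\, f_k(x),\label{eq:LastStage}
\end{equation}
where, as below, $k$ runs through $S$. The right-hand sides are entire by (T1). If $\delta = \widehat{\mu}_{\lambda,N}$ on $\{N = m\}$, then $f_m = g_m G_m$, and Lemma \ref{lem:Gaussian} shows that $p_m$ is Gaussian. This contradicts the hypothesis.
\end{proof}

To repeat this argument at an earlier stage $m$, we must write the contributions of the later stages as convolutions with $\phi_{1/m}$. The next lemma does this, using the fact that the decision to go beyond $m$ is based on the first $m$ observations.

\begin{lem}\label{lem:Wide}
Let $m \in S$ and suppose that $p_k$ is Gaussian for every $k > m$. Then, for every $k > m$, there is a Gaussian function $q_k$, bounded on $\R^d$, such that $p_k = T_{1/m} q_k$.
\end{lem}

\begin{proof}
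Write $p_k(\theta) = \exp(c_k + b_k \cdot \theta - \theta \cdot A_k \theta/2)$ with $A_k$ symmetric. Since $p_k \leq 1$, the matrix $A_k$ is positive semidefinite and $b_k$ lies in its range. The conditional probability of $\{N > m\}$ given the data is $1 - \sum_{k \leq m} \pi_k$, which depends only on $X_1,\ldots,X_m$. As in (\ref{eq:Laplace}), we therefore have
$$\sum_{k > m} p_k(z)\, e^{m z \cdot z/2} = \E_0\left[e^{z \cdot K_m} 1_{\{N > m\}}\right], \qquad z \in \CC^d.$$
Take $z = itu$, with $u \in \R^d$ a unit vector. The Riemann--Lebesgue lemma gives
$$\lim_{t \to \infty} \sum_{k > m} \exp\left(c_k + it\, b_k \cdot u + \frac{t^2}{2}(u \cdot A_k u - m)\right) = 0.$$
Suppose that $\alpha = \max_{k > m} u \cdot A_k u$ is at least $m$. Multiplying by $e^{-t^2(\alpha - m)/2}$, we find that
$$\sum_{k > m,\ u \cdot A_k u = \alpha} e^{c_k} e^{it\, b_k \cdot u}$$
tends to $0$. This is impossible: the coefficients are positive, so the mean of the squared modulus of this sum over $[0,t]$ has a positive limit as $t \to \infty$.

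Hence all eigenvalues of each $A_k$ lie in $[0,m[$. In an orthonormal basis of eigenvectors, $p_k$ is a product of functions of one variable, each of which is constant or a multiple of a normal density with variance $v > 1/m$. Replacing each such $v$ by $v - 1/m$ gives $q_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
If all $p_m$ are constant, then each $M_m$ is the identity, and $\widehat{\mu}_{\lambda,N} = \overline{X}_N$ is unbiased by (\ref{eq:Moments}). By (T3), it remains to show that all $p_m$ are constant if $\widehat{\mu}_{\lambda,N}$ is unbiased on a nonempty open set.

We first prove, by downward induction on $m \in S$, that $p_m$ is Gaussian. Assume that $p_k$ is Gaussian for all $k > m$, which is vacuous if $m = \max S$. For such $k$, the map $M_k$ is affine, and so is $G_k$. By (\ref{eq:Moments}),
$$\E_\theta\left[\widehat{\mu}_{\lambda,N} 1_{\{N = k\}}\right] = p_k(\theta)\, G_k\left(\theta + \frac{\nabla \log p_k(\theta)}{k}\right),$$
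which is $p_k$ times an affine map. Write $p_k = T_{1/m} q_k$ as in Lemma \ref{lem:Wide}. Integration by parts gives
$$\theta\, p_k(\theta) = \int_{\R^d} \left(x\, q_k(x) - \frac{\nabla q_k(x)}{m}\right) \phi_{1/m}(\theta - x)\, dx.$$
Therefore $\E_\theta[\widehat{\mu}_{\lambda,N} 1_{\{N = k\}}] = T_{1/m} F_k(\theta)$, where $F_k$ is $q_k$ times an affine map.

As in (\ref{eq:LastStage}), we now get from (\ref{eq:Convolution}), (T1) and (T2) that, for almost every $x$,
\begin{align*}
g_m(x) &= 1 - \sum_{k < m} T_{1/k - 1/m}\, g_k(x) - \sum_{k > m} q_k(x),\\
g_m(x) G_m(x) &= x - \sum_{k < m} T_{1/k - 1/m}\, f_k(x) - \sum_{k > m} F_k(x).
\end{align*}
Every term on the right is entire. So $p_m$ is Gaussian by Lemma \ref{lem:Gaussian}, and the induction is complete.

Now write each $p_m$ as in the proof of Lemma \ref{lem:Wide}. If $A_m = 0$, then $p_m$ is constant. Choose a vector $u$ outside the kernels of the finitely many nonzero $A_m$. Then $p_m(tu) \to 0$ as $t \to \infty$ whenever $A_m \neq 0$. Since $\sum_m p_m = 1$, the constant $p_m$ already add up to $1$. All $p_m$ are positive, so there are no others.
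\end{proof}

The theorem does not extend to $\lambda = 0$. Indeed, (\ref{eq:Moments}) yields the familiar formula
\begin{equation}
\E_\theta[\overline{X}_N] = \theta + \nabla h(\theta), \qquad h(\theta) = \E_\theta[1/N] = \sum_{m \in S} \frac{p_m(\theta)}{m}.\label{eq:MeanBias}
\end{equation}
Take $d = 1$, abbreviate $\psi(K_n/n^\gamma)$ to $\psi$, and let $N$ be $n$, $2n$ or $3n$ with conditional probabilities $\psi/4$, $1 - \psi$ and $3\psi/4$. Then $h = 1/(2n)$, so the marginal MLE is unbiased at every $\mu$. If $\psi$ is not almost everywhere constant, Theorem \ref{thm:Main} shows that the conditional MLE is unbiased at no more than countably many $\mu$. In this trial, conditional bias reduction destroys an unbiasedness that was already there.

For $d = 1$, the last stage also settles the question for Whitehead's bias adjusted estimator (\cite{W86}), which solves the equation $W(\theta) = \overline{X}_N$ with $W(\theta) = \E_\theta[\overline{X}_N]$.

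\begin{pro}
Let $d = 1$, let the trial be bounded, and let $G$ be a Borel map with $W(G(x)) = x$ for all $x \in \R$. If $G(\overline{X}_N)$ is unbiased at uncountably many $\mu$, then $\overline{X}_N$ is unbiased at every $\mu$ and $G$ is the identity.
\end{pro}

\begin{proof}
By (T3), the identities (\ref{eq:LastStage}) hold with $m = \max S$ and $f_m = g_m G$. So $G$ agrees almost everywhere with a function $R$ that is meromorphic on $\CC$. By (\ref{eq:MeanBias}), $W$ is entire, and hence $W(R(z)) = z$ away from the poles of $R$. Thus $R$ is injective away from its poles, which makes it a M\"obius transformation. Its inverse $W$ is entire, and therefore affine. By (\ref{eq:MeanBias}), $h$ is then a polynomial. As $h$ is bounded on $\R$, it is constant, and $W$ is the identity.
\end{proof}

\section{Random overrun}

We turn to Theorem \ref{thm:Overrun}, so that $d = 1$ and $\lambda = 1$. The proof of Theorem \ref{thm:Main} ended with the fact that finitely many nonconstant Gaussian functions cannot add up to $1$. Countably many can. We will split $\psi$ and $1 - \psi$ into Gaussian pieces and let the sample size record which piece was drawn. This is a discrete counterpart of conditioning on a statistic perturbed by normal noise, an idea from selective inference (\cite{TT18}, \cite{RY23}).

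For $k \geq 1$, put
$$v_k = \frac{\tau^2}{2}\left(1 + \frac{1}{k}\right), \qquad \Delta_k = v_k - v_{k+1}, \qquad h_k = \frac{\epsilon\sqrt{\Delta_k}}{8}, \qquad a_k = 4^{1-k}.$$

\begin{lem}\label{lem:Split}
For every Borel map $\rho : \R \to [\epsilon,1]$ there are weights $0 < w_{k,j} \leq a_k h_k$ such that
$$(\rho * \phi_{\tau^2})(x) = \sum_{k \geq 1} \sum_{j \in \mathbb{Z}} w_{k,j}\, \phi_{v_k}(x - jh_k), \qquad x \in \R.$$
\end{lem}

\begin{proof}
Starting from $\rho_1 = \rho$, we construct functions $\rho_k$ with $\epsilon a_k \leq \rho_k \leq a_k$. Given $\rho_k$, put $r_k = \rho_k - \frac{3}{2}\epsilon a_{k+1}$, so that $0 < r_k \leq a_k$, and define
$$w_{k,j} = \int_{jh_k}^{(j+1)h_k} r_k(y)\, dy, \qquad \rho_{k+1}(x) = (\rho_k * \phi_{\Delta_k})(x) - \sum_{j} w_{k,j}\, \phi_{\Delta_k}(x - jh_k).$$
Then
\begin{align*}
\left|\rho_{k+1}(x) - \tfrac{3}{2}\epsilon a_{k+1}\right| &\leq \sum_j \int_{jh_k}^{(j+1)h_k} r_k(y) \left|\phi_{\Delta_k}(x - y) - \phi_{\Delta_k}(x - jh_k)\right| dy\\
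&\leq a_k h_k \int_{\R} \left|\phi_{\Delta_k}'(y)\right| dy \leq \frac{a_k h_k}{\sqrt{\Delta_k}} = \frac{\epsilon a_{k+1}}{2}.
\end{align*}
Hence $\epsilon a_{k+1} \leq \rho_{k+1} \leq 2\epsilon a_{k+1} \leq a_{k+1}$, as required. Convolving the definition of $\rho_{k+1}$ with $\phi_{v_{k+1}}$, we get
$$(\rho_k * \phi_{v_k})(x) - (\rho_{k+1} * \phi_{v_{k+1}})(x) = \sum_j w_{k,j}\, \phi_{v_k}(x - jh_k).$$
The lemma follows by summing over $k$, since $v_1 = \tau^2$ and $\rho_k \to 0$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Overrun}]
Lemma \ref{lem:Split}, applied to $\rho$ and to $1 - \rho$, gives weights $w^{(1)}_{k,j}$ for $\psi$ and $w^{(2)}_{k,j}$ for $1 - \psi$. After $n$ observations, draw a label $(s,k,j)$, with $s \in \{1,2\}$, with conditional probability
$$w^{(s)}_{k,j}\, \phi_{v_k}\left(K_n/\sqrt{n} - jh_k\right).$$
These probabilities add up to $1$, and $N_n = sn$ obeys rule (\ref{eq:TwoStage}).

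Number the pairs $(k,j)$ by $1,2,\ldots$ in order of increasing $k^2(1 + |j|)$, breaking ties arbitrarily. At most $\sum_k 2t/k^2 \leq 4t$ pairs satisfy $k^2(1 + |j|) \leq t$. So the number $J$ given to $(k,j)$ is at most $4k^2(1 + |j|)$. Choose $e_s \in \{0,1\}$ such that $sn + e_s$ has the parity of $s$, and put
$$\widetilde{N}_n = sn + e_s + 2J.$$
Distinct labels give distinct sample sizes. If $m$ is the sample size belonging to $(s,k,j)$, then
\begin{equation}
\PP_\theta[\widetilde{N}_n = m] = w^{(s)}_{k,j}\, \phi_{1 + v_k}\left(\sqrt{n}\theta - jh_k\right).\label{eq:NewProbability}
\end{equation}

By (\ref{eq:NewProbability}), the map $M_m$ of the prolonged trial is affine, with slope $\kappa = 1 - n/(m(1 + v_k)) > 0$. By (\ref{eq:Moments}), given $\widetilde{N}_n = m$, the variable $\overline{X}_m$ has mean $M_m(\mu)$ and variance $\kappa/m$. So $\widetilde{\mu} = M_m^{-1}(\overline{X}_m)$ has conditional mean $\mu$ and conditional variance
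$$\frac{1}{m\kappa} = \frac{1}{m - n/(1 + v_k)} \leq \frac{1 + 1/v_k}{n} \leq \frac{1 + 2/\tau^2}{n}.$$
This proves the first two assertions.

It remains to bound the overrun. Below, $C$ denotes constants that depend only on $r$, $\epsilon$ and $\tau$. Put $t_{k,j} = \sqrt{n}\mu - jh_k$. Since $1/h_k \leq Ck$, we have
$$\widetilde{N}_n - N_n \leq 9k^2(1 + |j|) \leq Ck^3 \left(1 + \sqrt{n}|\mu|\right)\left(1 + |t_{k,j}|\right).$$
Furthermore, $(1 + |t|)^r \phi_{1 + v_k}(t) \leq Ce^{-|t|}$ for all $t$ and $k$, and $\sum_j h_k e^{-|t_{k,j}|} \leq 2 + 2h_k \leq C$. Using (\ref{eq:NewProbability}) and $w^{(s)}_{k,j} \leq a_k h_k$, we arrive at
$$\E_\mu\left[(\widetilde{N}_n - N_n)^r\right] \leq C\left(1 + \sqrt{n}|\mu|\right)^r \sum_{k \geq 1} 4^{1-k} k^{3r},$$
and the series converges.
\end{proof}

Thus, for every nonconstant rule $\psi$ covered by Theorem \ref{thm:Overrun}, the conditional MLE is biased at all but countably many $\mu$ in the two-stage trial, and unbiased at every $\mu$ in the prolonged one.

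\end{document}
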